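# Attainability of Boundary Points at Which Some Agents Earn Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hopkins and Posch showed that Erev–Roth reinforcement learning cannot converge to a boundary point that is not a Nash equilibrium, provided every agent is always paid a positive amount. In an extensive form game, an agent who is not called upon earns nothing, and the adjusted replicator dynamics are undefined wherever an information set is unreached. We ask which of these points are attainable. Take any finite game tree with perfect recall, and almost any positive terminal payoffs. We show that, almost surely, if strategies converge then the limiting outcome is that of a sequential equilibrium whose beliefs blame the deviations with the least weighted *proportional* loss. Such equilibria always exist. For almost all payoffs, they determine exactly which pure profiles are attainable. The limiting strategies need not be subgame perfect, and a flat participation fee can make an unattainable outcome attainable.

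*Journal of Economic Literature* classification numbers: C72, C73, D83

Keywords: reinforcement learning, extensive form games, sequential equilibrium, equilibrium refinement.

## 1 Introduction

One reason for studying learning is the hope that it will choose between equilibria. In extensive form games that choice usually turns on what happens after an event that is not supposed to occur. The theory of refinements proceeds by assuming that some mistakes are more likely than others. For a reinforcement learner no such assumption is needed, since the learning rule itself determines how often each mistake is made.

Hopkins and Posch (2005) studied the model of Erev and Roth (1998) at boundary points, where mistakes die out. They showed that it avoids rest points that are not Nash equilibria, as well as those that are linearly unstable under the adjusted replicator dynamics. Their payoffs are bounded away from zero, and these dynamics divide by each agent's expected payoff. But if a player keeps separate propensities at each information set, then a set that is not reached receives no reinforcement. The boundary points with which refinements are concerned are thus the very points at which the denominator vanishes.

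In this paper we ask which of these points are attainable. Hopkins and Posch use the signs of the eigenvalues transversal to the boundary. Here the answer depends on their sizes, which are proportional payoff losses. From them we construct a refinement of sequential equilibrium that we call *least-loss equilibrium*. For finite games with perfect recall and almost all positive payoffs, we prove that every limit of the learning process has, almost surely, the outcome of such an equilibrium. We assume only that strategies converge, and prove that the relevant beliefs then converge too. For almost all payoffs we also obtain a necessary and sufficient condition for a pure profile to be attainable. We do not claim that learning converges in every game.

The closest earlier result is that of Laslier and Walliser (2005). They introduced this form of the learning rule and proved convergence to the subgame perfect equilibrium in generic games of perfect information, where beliefs play no part. In the normal form, Laslier et al. (2001) showed that strict equilibria are attainable, and Beggs (2005) that iteratively dominated strategies vanish. The growth of a single urn was studied by Durham et al. (1998). Argiento et al. (2009) and Hu et al. (2011) treat signalling games of common interest. We know of no result on off-path beliefs under this rule in general games.

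Related ideas appear in other models. Costlier mistakes are rarer in Myerson (1978) and McKelvey and Palfrey (1998), where losses are not measured proportionally. Hendon et al. (1996a) connect fictitious play with sequential equilibrium. For Bayesian learners, Fudenberg and Levine (2006) show that play two steps off the path need not be learnt, while Fudenberg and He (2018) and the preprint arXiv:2612.39646 restrict beliefs in signalling games by comparing rates of experimentation. Sahitaj et al. (2026) examine first-order methods in signalling games.

Section 2 describes the model and explains the refinement through an example. Section 3 contains the main result. Section 4 proves almost sure convergence in dominance solvable multi-stage games, and shows that some subgames may never be learnt.

## 2 The Problem with Zero Payoffs

A finite extensive form game with perfect recall is played in rounds $n=0,1,\dots$. All moves of Nature have positive probability. We write $H$ for the collection of information sets, $A(h)$ for the actions at $h$, and $h(a)$ for the set at which $a$ is available. The node that follows $v$ by $a$ is $va$, and $a\prec v$ means that $a$ is on the path to $v$.

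At terminal node $z$, player $i$ receives a random payoff with mean $u^i(z)$. Payoffs lie in $[M_0,M_1]$, where $M_0>0$, and the payoff attached to each terminal node is drawn independently of the past and of the current moves. "Almost every $u$" refers to Lebesgue measure on the positive vectors $(u^i(z))$, with the tree and Nature's probabilities fixed.

Each action has a propensity $q_n(a)$, with $q_0(a)>0$. The choice and updating rules are

$$x_n(a)=\frac{q_n(a)}{Q_n(h)},\qquad Q_n(h)=\sum_{a'\in A(h)}q_n(a'),\qquad q_{n+1}(a)=q_n(a)+\sigma_n(a). \tag{1}$$

Here $\sigma_n(a)$ is the payoff of the owner of $h$ if $a$ is played in round $n$, and zero otherwise. This is the Erev–Roth model for a game among agents, one for each information set, who are paid only when reached. The setting of Hopkins and Posch is the case in which every set is reached in every round.

Let $\pi_n(v)$ and $\pi_n(h)$ be the probabilities of reaching $v$ and $h$ under $x_n$. Let $N_n(h)$ count the visits to $h$ before round $n$. The ratios $\mu_n(v)=\pi_n(v)/\pi_n(h)$ form the belief $\mu_n(h)$. These beliefs describe the learner's environment, and she does not compute them.

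Given a profile $x$ and beliefs $\mu$, let $V(a)$ be the expected payoff to the owner of $h$ when the node is drawn from $\mu(h)$, she plays $a$, and play continues according to $x$. Put

$$V(h)=\max_{a\in A(h)}V(a),\qquad \lambda(a)=1-\frac{V(a)}{V(h)}\in[0,1).$$

We call $\lambda(a)$ the *loss* from $a$. At an equilibrium that reaches $h$, $-\lambda(a)$ is the transversal eigenvalue for an unused action in Lemma 3 of Hopkins and Posch.

A pair $(x,\mu)$ is *consistent* if it is a limit of completely mixed profiles together with their Bayes beliefs. It is a *sequential equilibrium* if, in addition, $x(a)>0$ implies $\lambda(a)=0$. This is equivalent to the definition of Kreps and Wilson (1982), by the one-shot deviation principle (Hendon et al., 1996b).

Consider the following game, which has the tree of Selten's (1975) horse. Firm 1 may enter a market. If it does not, firm 2 may enter. An incumbent observes entry, but not who entered, and then fights or accommodates. Every player receives a fee $f>0$ in addition to these payoffs.

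| | Firm 1 | Firm 2 | Incumbent |
|---|---|---|---|
| No entry | 1 | 4 | 2 |
| 1 enters, fight | 0 | 4 | 1 |
| 1 enters, accommodate | 0 | 4 | 0 |
| 2 enters, fight | 1 | 2 | 0 |
| 2 enters, accommodate | 1 | 5 | 1 |

In one sequential equilibrium, firm 2 enters and is accommodated. In another, both firms stay out and the incumbent would fight, blaming firm 1. The fee has no bearing on either equilibrium. It does, however, affect learning.

**Proposition 1** *In this game, if $f<2$ then with probability one firm 1 learns to stay out, firm 2 to enter and the incumbent to accommodate. If $f>2$, then with positive probability both firms learn to stay out and the incumbent to fight.*

The proof is at the end of Section 3. The intuition is that after $N$ visits to an information set, a mistake with loss $\lambda$ has probability about $N^{-\lambda}$. Against a fighting incumbent the two losses from entry are $1/(1+f)$ and $2/(4+f)$. The firm with the smaller loss accounts for nearly all the entry that the incumbent experiences.

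In a larger game, a set visited about $n^{\alpha}$ times produces mistakes with probability about $n^{-\alpha\lambda}$. This suggests the equations

$$L(v)=\sum_{a\prec v}\alpha(h(a))\,\lambda(a),\qquad \alpha(h)=\max\Big\{0,\;1-\min_{v\in h}L(v)\Big\}. \tag{2}$$

We call $c(a)=\alpha(h(a))\lambda(a)$ the *cost* of $a$.

Given the losses, (2) has a unique solution, which can be found by Dijkstra's shortest path method. Suppose that $\alpha$ is known on a collection $S\ne H$. The *frontier* of $S$ consists of the nodes that belong to a set outside $S$ and are preceded by no other such node. On the frontier $L$ is known. Every node of a set outside $S$ either is on the frontier or follows it. So a frontier node with the least $L$ minimises $L$ on its own set, and this determines $\alpha$ for that set.

**Definition 1** *An information set is* live *if $\alpha(h)>0$, and* dormant *otherwise. A sequential equilibrium is a* least-loss equilibrium *if, at every live $h$, the belief is concentrated on the nodes that minimise $L$ on $h$.*

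At a set reached only finitely often, learning stops at a completely mixed strategy. We therefore use the following notion of convergence.

**Definition 2** *Play* converges to *the pure profile $s$ if $x_n(s(h))\to1$ at every $h$ that is reached infinitely often. The profile is* attainable *if this has positive probability.*

## 3 The Main Result

Call $h$ *active* on a sample path if $\limsup_n \log(1+N_n(h))/\log n>0$.

**Theorem 1** *Consider the process (1) in a finite game with perfect recall, with any positive initial propensities.*

*A) For almost every $u$, the following holds almost surely on the event that $x_n$ converges. There is a least-loss equilibrium $(x,\mu)$ such that $x_n(h)\to x(h)$ and $\mu_n(h)\to\mu(h)$ at each of its live sets, and*

$$\pi_n(v)=n^{-L(v)+o(1)}\quad\text{for every node } v.$$

*The limiting distribution over terminal nodes is that of this sequential equilibrium.*

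*B) For every $u$, the same holds almost surely on the event that $x_n$ converges and $\mu_n(h)$ converges at every active $h$.*

*C) For almost every $u$, a pure profile is attainable if and only if it agrees with some least-loss equilibrium at all the live sets of that equilibrium.*

In a normal form game, beliefs converge whenever strategies do. Part B therefore includes the result of Hopkins and Posch that limits are Nash equilibria.

We first find the growth rates of the propensities. Proposition 2 shows that least-loss equilibria exist, and Proposition 3 proves part B. The main step is Proposition 4, which reduces part A to part B. Lemma 5 and Proposition 5 then give part C.

Let $\mathcal F_n$ describe the history before round $n$. Write $V_n(a)$ for the value of $a$ under $(x_n,\mu_n)$, and put $\gamma_n(h)=\pi_n(h)/Q_n(h)$. The symbol $\asymp$ means that a ratio is bounded away from zero and infinity. Note that $Q_n(h)\asymp1+N_n(h)$.

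**Lemma 1** *(a) For $a\in A(h)$,*

$$\log q_n(a)=\log q_0(a)+\sum_{k<n}\gamma_k(h)V_k(a)+R_n(a), \tag{3}$$

*where $R_n(a)$ converges almost surely. There is a constant $K$ such that*

$$\Pr\Big(\sup_{n\ge m}|R_n(a)-R_m(a)|>1\;\Big|\;\mathcal F_m\Big)\le K/q_m(a).$$

*(b) Let $X_k\in[0,M]$ be $\mathcal F_{k+1}$-measurable, and let $e_k=E[X_k|\mathcal F_k]$. Almost surely $1+\sum_{k<n}X_k\asymp1+\sum_{k<n}e_k$, and the ratio tends to one if $\sum e_k=\infty$. If $B\ge1$ is $\mathcal F_m$-measurable, then with conditional probability at least $1-16M/B$ the sums $B+\sum_{m\le k<n}X_k$ and $B+\sum_{m\le k<n}e_k$ are within a factor of two for all $n\ge m$.*

**Proof:** (a) Drop $a$ from the notation and let $\xi_k=\sigma_k/q_k$. Then $E[\xi_k|\mathcal F_k]=\gamma_kV_k$. With $K_0=M_1(1+M_1/q_0)$, every path satisfies

$$\sum_{k\ge m}\xi_k^2\le K_0\sum_{k\ge m}\Big(\frac1{q_k}-\frac1{q_{k+1}}\Big)\le\frac{K_0}{q_m}.$$

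Now $\log q_{k+1}-\log q_k=\log(1+\xi_k)$, which differs from $\xi_k$ by at most $\xi_k^2/2$. So $R_n-R_m$ is a martingale of conditional variance at most $K_0/q_m$, plus a series of absolute sum at most $K_0/(2q_m)$. The martingale convergence theorem and Doob's inequality give both claims.

(b) This is a form of the conditional Borel–Cantelli lemma. Put $B_n=B+\sum_{m\le k<n}e_k$. The martingale $Y_n=\sum_{m\le k<n}(X_k-e_k)/B_{k+1}$ has conditional variance at most $M/B$, and so converges. Summation by parts gives

$$\Big|\sum_{m\le k<n}(X_k-e_k)\Big|\le2B_n\sup_k|Y_k|.$$

Hence $\sum X_k<\infty$ if $B_n$ is bounded. If $B_n\to\infty$, Kronecker's lemma shows that the ratio tends to one. Finally, $\sup_k|Y_k|\le1/4$ with conditional probability at least $1-16M/B$. ∎

A positive sequence $y_n$ is *regularly varying* with index $r$ if $\log(y_k/y_n)-r\log(k/n)\to0$ uniformly for $n\le k\le2n$. In that case $y_n=n^{r+o(1)}$. Products and sums of such sequences are regularly varying. If $r>-1$, Karamata's theorem gives $\sum_{k<n}y_k\sim ny_n/(r+1)$ (Bingham et al., 1987, Chapter 1).

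**Lemma 2** *Almost surely, the following holds at every $h$ for which $N_n(h)\to\infty$ and $V_n(a)$ converges for all $a\in A(h)$. Let $\lambda$ be computed from these limits.*

*(a) $\log x_n(a)=(-\lambda(a)+o(1))\log N_n(h)$.*

*(b) If $\pi_n(h)$ is regularly varying with index $\alpha-1>-1$, then $x_n(a)$ is regularly varying with index $-\alpha\lambda(a)$.*

**Proof:** Let $\tau_n=\sum_{k<n}\gamma_k(h)$. Since $Q_n(h)\to\infty$, (3) forces $\tau_n\to\infty$, and then $\log q_n(a)=(V(a)+o(1))\tau_n$. Taking the largest propensity gives $\log Q_n(h)=(V(h)+o(1))\tau_n$. This proves (a).

By (a), $\sum_ax_n(a)V_n(a)\to V(h)$. Lemma 1(b) and Karamata's theorem then give $Q_n(h)\sim V(h)\,n\pi_n(h)/\alpha$. So $Q_n(h)$ has index $\alpha$, and $\gamma_n(h)\sim\alpha/(nV(h))$. By (3), $q_n(a)$ has index $\alpha V(a)/V(h)$. ∎

The next lemma shows that a failure to learn at dormant sets has no effect on the outcome.

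**Lemma 3** *Let $x_n\to\bar x$ be completely mixed profiles, where $n$ runs through an infinite set of integers, and let $\alpha(h)\in[0,1]$. Suppose that their Bayes beliefs converge wherever $\alpha(h)>0$. Compute $\lambda$ from the limits at those sets, and put $\lambda=0$ elsewhere. Suppose that (2) holds and that*

$$\log x_n(a)/\log n\to-c(a)\quad\text{for every } a. \tag{4}$$

*Then there is a least-loss equilibrium, with the same $\alpha$ and $L$, that agrees with the limiting strategies and beliefs at all live sets and has the same outcome as $\bar x$.*

**Proof:** By (4), $\pi_n(v)=n^{-L(v)+o(1)}$. So the limiting beliefs at live sets are concentrated on minimisers of $L$. Also, $\bar x(a)>0$ implies $c(a)=0$.

Since $L$ never falls along a path, the path to a node with $L<1$ meets only live sets. If $v$ minimises $L$ on a live set $h$, then for each $a\in A(h)$,

$$L(va)=1-\alpha(h)(1-\lambda(a))<1. \tag{5}$$

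Continuing from $va$, or from the root, according to $\bar x$ leaves $L$ unchanged. Therefore neither the outcome nor the values at live sets depend on behaviour at dormant sets.

For large $n$, fix behaviour at the live sets at $x_n$. Let the agents at the dormant sets play a game in which each has her owner's payoff and must give every action probability at least $1/\log n$. This game has a Nash equilibrium. Call the resulting profile $x'_n$.

Under $x'_n$ each node still has probability $n^{-L(v)+o(1)}$, and nodes with $L(v)<1$ have the same probability as under $x_n$. So the beliefs at live sets have the same limits as before. Along a subsequence, $x'_n$ and all its beliefs converge to a consistent pair.

At dormant sets this pair uses only optimal actions, because suboptimal actions had probability $1/\log n$. At live sets the losses are unchanged, and are zero for the actions used. The pair is thus a sequential equilibrium, and the given $\alpha$ and $L$ solve (2) for it. ∎

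**Proposition 2** *Every finite game with perfect recall and positive payoffs has a least-loss equilibrium.*

**Proof:** We adapt the usual fixed point argument for proper equilibria. Consider the profiles with $x(a)\ge1/((1+n)|A(h)|)$ for all $h$ and $a\in A(h)$. Map such a profile to the one whose probabilities at $h$ are proportional to $(1+n\pi(h))^{-\lambda(a)}$, where $\pi$ and $\lambda$ are computed from $x$ and its Bayes beliefs. The normalising sum lies in $[1,|A(h)|]$. So this is a continuous map of a compact convex set into itself, and it has a fixed point $x_n$.

Choose a subsequence along which strategies and beliefs converge and $\log(1+n\pi_n(h))/\log n$ has a limit $\alpha(h)$ for every $h$. Then (4) holds, and (2) follows from it. Apply Lemma 3. ∎

**Proposition 3** *Part B of Theorem 1 holds.*

**Proof:** At active sets, define $\lambda$ from the limits of $x_n$ and $\mu_n(h)$. At other sets put $\lambda=0$. For every action,

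$$\log x_n(a)=-\lambda(a)\log(1+N_n(h(a)))+o(\log n). \tag{6}$$

At active sets this is Lemma 2(a). At the others it follows from $1\ge x_n(a)\ge q_0(a)/Q_n(h)=n^{-o(1)}$.

Let $S$ consist of the sets for which $\log(1+N_n(h))/\log n$ has a limit, and call that limit $\alpha(h)$. Suppose $S\ne H$. By (6), $\log\pi_n(v)/\log n$ converges for every $v$ on the frontier of $S$. Choose a frontier node $v$ with the greatest limit $-\ell$, and let $h$ be its set.

The probability $\pi_n(h)$ lies between $\pi_n(v)$ and the total probability of the frontier. Hence $\pi_n(h)=n^{-\ell+o(1)}$. By Lemma 1(b), $1+N_n(h)=n^{\max(0,1-\ell)+o(1)}$, so that $h\in S$. This is a contradiction.

Thus $S=H$, and (6) gives (4). It follows that $\pi_n(v)=n^{-L(v)+o(1)}$, and Lemma 1(b) gives (2). Lemma 3 completes the proof. ∎

We now remove the assumption on beliefs. The difficulty is that, at a mixed limit, two different mistakes can have exactly the same cost. Their relative probability might then wander for ever while both tend to zero. To exclude this we count equations, following the generic finiteness arguments of Kreps and Wilson (1982). The following perturbation will be used.

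**Lemma 4** *Fix a profile $x$, beliefs, a set $h$, and numbers $\kappa(a)$, $a\in A(h)$, with $\sum_ax(a)\kappa(a)=0$. For each $a$, add $\kappa(a)$ to the payoff of the owner of $h$ at all terminal nodes that follow $a$. Then $V(a)$ rises by $\kappa(a)$. At any later set of the same owner that follows $a$, all values rise by $\kappa(a)$. No other values change.*

**Proof:** By perfect recall, at any other set of this owner either all nodes follow the same action at $h$, or none follows $h$. In the first case the addition is a constant. In the second its expectation is zero, since any subsequent action at $h$ is drawn from $x$. ∎

**Proposition 4** *For almost every $u$, almost surely on the event that $x_n$ converges, $\mu_n(h)$ converges at every active $h$. Hence part A of Theorem 1 holds.*

**Proof:** Fix a path on which the conclusions of Lemmas 1 and 2 hold and $x_n\to\bar x$. Call $a$ a *tremble* if $\bar x(a)=0$. Let $D(v)$ be the set of trembles on the path to $v$. Let $p(v)$ be the product of the limiting probabilities of the other moves on that path, including those of Nature. With $w_n(D)=\prod_{a\in D}x_n(a)$, we have $\pi_n(v)\sim p(v)w_n(D(v))$.

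We construct disjoint collections $S_1,S_2,\dots$ of information sets. At each $h\in S_i$ the belief will converge, and $\pi_n(h)$ will be regularly varying with index $\alpha_i-1>-1$. By Lemma 2(b), each $x_n(a)$ at such a set is then regularly varying with index $-c(a)$, where $c(a)=\alpha_i\lambda(a)$. Suppose that $S_1,\dots,S_{k-1}$ have been constructed and that their union $S$ is not $H$.

*Step 1: the leading terms.* Consider the nodes of sets outside $S$ whose paths contain trembles only at sets in $S$. Let $\mathcal D$ be the family of their sets $D(v)$, which is not empty. Put

$$W_n=\sum_{D\in\mathcal D}w_n(D),\qquad\theta_n(D)=w_n(D)/W_n,$$

with $\theta_n=0$ outside $\mathcal D$. Every node $v$ of a set outside $S$ satisfies

$$\pi_n(v)/W_n=p(v)\,\theta_n(D(v))+o(1). \tag{7}$$

This is clear if $D(v)\in\mathcal D$. Otherwise the path to $v$ contains a first tremble outside $S$. It is made at a node of probability $O(W_n)$, so $\pi_n(v)=o(W_n)$. In particular, $W_n\asymp\sum_{h\notin S}\pi_n(h)$.

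The sequence $W_n$ is regularly varying, say with index $-\ell$. If $\ell\ge1$, no set outside $S$ is active and the proof is complete. Suppose that $\ell<1$.

Each $\theta_n(D)$, $D\in\mathcal D$, is bounded and regularly varying, so it either tends to zero or has index zero. Therefore

$$\sup_{n\le t\le2n}|\theta_t-\theta_n|\to0. \tag{8}$$

The set $\Theta$ of limit points of $\theta_n$ is consequently connected. Also, $\sum_{a\in D}c(a)=\ell$ for every $D$ in the support of a point of $\Theta$.

For $\theta\in\Theta$, call $h\notin S$ *visible* if $\sum_{v\in h}p(v)\theta(D(v))>0$. At least one set is visible. If $\Theta$ is a single point, then by (7) we can take $S_k$ to be the visible sets, with $\alpha_k=1-\ell$, and the construction continues. It therefore suffices to prove that $\Theta$ is countable.

*Step 2: indifference at every limit point.* Let $\theta_{n_j}\to\theta$, and let $h$ be visible. By (7) and (8), uniformly for $n_j\le t<2n_j$, the belief $\mu_t(h)$ tends to the belief proportional to $p(v)\theta(D(v))$. On these intervals $\pi_t(h)\asymp W_t$. Lemma 1(b) and Karamata's theorem give $Q_t(h)=O(tW_t)$. So the sum of $\gamma_t(h)$ over each interval is bounded away from zero for large $j$.

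If $a,a'\in A(h)$ are not trembles, then $\log(q_n(a)/q_n(a'))$ converges. By (3),

$$\sum_{n_j\le t<2n_j}\gamma_t(h)\big(V_t(a)-V_t(a')\big)\to0.$$

Hence $V(a)=V(a')$ under $\bar x$ and this limiting belief. At sets in $S$ the same equality holds by Lemma 2(a).

*Step 3: a closed system of equations.* Keep $\theta$ and $(n_j)$ fixed. Let $S_k$ be the visible sets, and put $S'=S\cup S_k$. Let $\theta^i$ be the limit obtained at stage $i<k$, and let $\theta^k=\theta$. Write $J_i$ for the support of $\theta^i$, and $E$ for the set of trembles that occur in members of $J_1,\dots,J_k$. Choose $D_i\in J_i$, and a non-tremble $a_h$ at each $h\in S'$. The set of trembles, together with the $S_i$, $J_i$, $D_i$ and $a_h$, makes up the *type* of $\theta$. The tree admits only finitely many types.

Let $T\subset\mathbb R^E$ be spanned by the vectors $1_D-1_{D'}$, where $D$ and $D'$ belong to the same $J_i$. The linear functionals on $T$ given by $(\log x_{n_j}(a))_{a\in E}$ converge on each of these spanning vectors. They therefore converge to some $\varphi\in T^*$, and

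$$\theta^i(D)\ \propto\ \exp\varphi(1_D-1_{D_i}),\qquad D\in J_i. \tag{9}$$

Regard $\varphi$, and the restriction $y$ of $\bar x$ to $S'$, as unknowns. Here $y$ ranges over strategies with the prescribed supports. Extend $y$ by uniform strategies outside $S'$. At $h\in S_i$ use the belief proportional to $p(v)\theta^i(D(v))$, with $p$ computed from this extension and $\theta^i$ from (9). This defines values $V(a)$. For $a\in E$ with $h(a)\in S_i$, define recursively

$$c(a)=\alpha_i\Big(1-\frac{V(a)}{V(a_{h(a)})}\Big),\qquad \alpha_i=1-\sum_{a'\in D_i}c(a'). \tag{10}$$

The recursion is well founded because members of $J_i$ contain only trembles from earlier stages. Consider the equations

$$V(a)=V(a_h)\ \text{ for non-trembles } a\ne a_h \text{ at } h\in S',\qquad\quad c\perp T. \tag{11}$$

There are as many equations as unknowns.

The actual pair $(y,\varphi)$ solves (11). This follows from Steps 1 and 2, once we check that changing $\bar x$ outside $S'$ has affected none of the quantities used. Call a node *heavy* if $\liminf_j\pi_{n_j}(v)/W_{n_j}>0$.

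- By (7), a heavy node at which a player moves belongs to a set in $S'$.
- Nodes with positive limiting belief in $S'$ are heavy, since the order of magnitude of $W_n$ cannot rise from one stage to the next.
- Predecessors of heavy nodes are heavy. So are their successors by non-trembles or by moves of Nature.
- Each $a\in E$ precedes a heavy node. Hence $va$ is heavy for every $v\in h(a)$ with positive limiting belief.

So the beliefs, the values of non-trembles, and the values of actions in $E$ involve $\bar x$ only on $S'$, as required.

*Step 4: the solutions are isolated.* For a fixed type, write (11) as $F(u,y,\varphi)=0$. The map $F$ is smooth on the open set where all payoffs and all $\alpha_i$ are positive. We claim that its derivative with respect to $u$ is onto.

By Lemma 4, perturbations $\kappa$ on the non-trembles at $h$ move the differences $V(a)-V(a_h)$ at $h$ arbitrarily. They move no such difference elsewhere.

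Now perturb a single tremble $a\in E$ at $h\in S_i$. None of these differences changes, and $c(a)$ changes at the nonzero rate $-\alpha_i/V(a_h)$. Any set of $S'$ that follows $a$ belongs to a stage later than $i$. So by (10), no other cost at stage $i$ or earlier changes. The derivative of $(c(a))_{a\in E}$ with respect to $(\kappa(a))_{a\in E}$ is therefore triangular and invertible. This proves the claim.

By the transversality theorem (Guillemin and Pollack, 1974, Chapter 2), for almost every $u$ zero is a regular value of $F(u,\cdot,\cdot)$. The solutions of (11) are then isolated, and so countable. Discard the exceptional $u$ for all types, a null set that does not depend on the sample path. Since $\theta$ is determined by its type and $\varphi$, the set $\Theta$ is countable. ∎

We turn to attainability. Take a least-loss equilibrium that agrees with a pure profile $s$ at its live sets. From now on, a tremble is an action at a live set that $s$ does not choose. Again $D(v)$ is the set of trembles before $v$, and now $p(v)$ is the product of Nature's probabilities on the path. Thus $L(v)=\sum_{a\in D(v)}c(a)$. Call the equilibrium *strict* if:

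- (S1) every tremble has positive cost;
- (S2) at each live $h$, all minimisers of $L$ have the same set $D_h$ of trembles;
- (S3) $L(v)>1$ at every node of a dormant set.

Where (S2) holds, consistency makes $\mu(h)$ proportional to $p$ on the minimisers.

**Lemma 5** *For almost every $u$, every least-loss equilibrium that is pure at its live sets is strict.*

**Proof:** Write $\ell(h)=\min_{v\in h}L(v)$. Suppose that strictness fails, and let $\ell\le1$ be the least value of $\ell(h)$ over the sets at which it fails. Call $h$ *early* if $\ell(h)<\ell$.

Early sets are live and satisfy (S1) and (S2). At such a set,

$$c(a)=\Big(1-\sum_{a'\in D_h}c(a')\Big)\Big(1-\frac{V(a)}{V(s(h))}\Big).$$

The trembles in $D_h$ occur at sets with smaller $\ell(\cdot)$, and by (5) the values depend only on behaviour at live sets. Fix the live sets, $s$, the early sets, their order and the $D_h$. There are finitely many possibilities. The costs of the early trembles are then smooth functions of $u$, with a derivative that is onto by the triangular argument of Step 4. So for almost every $u$, distinct sets of early trembles have distinct total costs, and none has total cost one.

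Let $v$ be any node with $L(v)=\ell$. A tremble on its path that is not early is made at a node where $L$ already equals $\ell$. It therefore has cost zero and comes after all the early trembles. It follows that $\ell<1$, and that all such nodes have the same set $D^*$ of early trembles.

A failure of (S1) or (S2) at level $\ell$ now means that some node with $L=\ell$ follows a tremble of cost zero. Let $a$ be the first such tremble on its path, and let $g=h(a)$. Then $\ell(g)=\ell$, and $g$ contains a node whose set of trembles is exactly $D^*$. Every minimiser in $g$ has at least these trembles. Consistency therefore makes $\mu(g)$ proportional to $p$ on $\{v\in g:D(v)=D^*\}$.

The equation $V(a)=V(s(g))$ then equates two averages of one player's payoffs over disjoint sets of terminal nodes. The weights come from a finite list. This confines $u$ to a null set. ∎

**Proposition 5** *For any $u$, if a strict least-loss equilibrium agrees with $s$ at its live sets, then $s$ is attainable. Hence part C of Theorem 1 holds.*

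**Proof:** For large $t$, consider a history in which each terminal node $z$ with $L(z)<1$ occurs $\lfloor t^{1-L(z)}\rfloor$ times, and no other terminal node occurs. It has positive probability, and its length is $m\asymp t$. At a live set $h$, the least value of $L$ over terminal nodes after $a$ is given by (5). Hence

$$q_m(a)\asymp m^{\alpha(h)(1-\lambda(a))},\qquad N_m(h)\asymp m^{\alpha(h)}. \tag{12}$$

Let $G$ be the event that, at all live $h$ and for all $n\ge m$:

- $|R_n(a)-R_m(a)|\le1$ for every $a\in A(h)$;
- $N_n(h)$ is within a factor of two of $N_m(h)+\sum_{m\le k<n}\pi_k(h)$.

By Lemma 1 and (12), $G$ has conditional probability at least $1/2$ when $m$ is large.

Let $\varepsilon\in(0,1]$ be a lower bound for the costs of the trembles, for $L(v)-\ell(h)$ at non-minimisers in live sets, and for $L(v)-1$ in dormant sets. Put $\eta=\varepsilon/(3|H|)$. We show by induction that, on $G$,

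$$|\log x_n(a)+c(a)\log n|\le\eta\log n\quad\text{for all trembles } a \text{ and all } n\ge m. \tag{13}$$

In what follows, $o(1)$ denotes a term bounded by a deterministic quantity that vanishes as $m\to\infty$, uniformly over all later rounds.

By (12), (13) holds at $m$. Suppose that it holds for $m\le k<n$. For these $k$, a node preceded only by live sets has probability

$$\pi_k(v)=(1+o(1))\,p(v)\prod_{a\in D(v)}x_k(a),$$

and the product lies between $k^{-L(v)-\varepsilon/3}$ and $k^{-L(v)+\varepsilon/3}$. A node in or after a dormant set therefore has probability at most $k^{-1-2\varepsilon/3}$.

At a live $h$, the non-minimisers are thus negligible. Hence $\pi_k(h)\asymp\prod_{a\in D_h}x_k(a)$ and $\mu_k(h)=\mu(h)+o(1)$. By (5), also $V_k(a)=V(a)+o(1)$.

For $m\le r\le n$, put $\tau=\sum_{m\le k<r}\gamma_k(h)$. Since propensities grow at most linearly, (3) gives $\tau=O(\log r)$ on $G$. Combining (3) with (12),

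$$\log q_r(a)=(1-\lambda(a))\big(\alpha(h)\log m+V(h)\tau\big)+o(1)\log r.$$

Comparing this with the largest propensity at $h$, we obtain

$$\log x_r(a)=-\lambda(a)\log Q_r(h)+o(1)\log r. \tag{14}$$

Now take the live sets in decreasing order of $\alpha$. By (S1), the trembles in $D_h$ occur at sets that come before $h$ in this order. Suppose that they satisfy $x_r(a)=r^{-c(a)+o(1)}$ for $m\le r\le n$. Then $\pi_k(h)=k^{\alpha(h)-1+o(1)}$ for $m\le k<n$. By (12) and the definition of $G$, $Q_r(h)=r^{\alpha(h)+o(1)}$ for $m\le r\le n$. Equation (14) then gives $x_r(a)=r^{-c(a)+o(1)}$ at $h$ too. For $m$ large enough, this proves (13) at $n$.

So on $G$ all trembles vanish. The probabilities of reaching dormant sets are summable, and by Lemma 1(b) these sets are reached finitely often. Play therefore converges to $s$.

With Lemma 5, this proves sufficiency in part C. Conversely, if play converges to $s$ then $x_n$ converges. Part A supplies a least-loss equilibrium whose live sets are reached infinitely often, and it must agree with $s$ there. ∎

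**Proof of Proposition 1:** If $f>2$, then $1/(1+f)<2/(4+f)$. The equilibrium in which both firms stay out, and the incumbent blames firm 1 and fights, is then a strict least-loss equilibrium. Proposition 5 applies.

Let $f<2$. By Lemma 2(a), firm 1 enters with probability $n^{-1/(1+f)+o(1)}$. So firm 2 has total propensity of order $n$. Its value of entry is at least $2+f$, and its value of staying out is $4+f$. By (3),

$$\log q_n(\text{enter})\ge\frac{2+f}{4+f}\log q_n(\text{stay out})-O(1).$$

One of these two propensities is at least half the total. Firm 2 therefore enters with probability at least a positive multiple of $n^{-2/(4+f)}$.

Since $2/(4+f)<1/(1+f)<1$, the incumbent is reached infinitely often and her belief concentrates on firm 2. By Lemma 2(a) she learns to accommodate. By the same lemma, firm 2 then learns to enter. ∎

## 4 An Application

Theorem 1 places no restriction on the limit at dormant sets. We now show that learning really can fail there, even in games where convergence is certain.

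Consider a finite multi-stage game with no moves of Nature. At each stage the players move simultaneously and then observe all the actions taken. Working backwards, associate with each history a one-shot game, whose payoffs are the continuation payoffs already computed. Call the game *dominance solvable* if, in each of these one-shot games, iterated deletion of strictly dominated actions leaves a single profile. The resulting profile $s$ is the unique subgame perfect equilibrium. Generic games of perfect information and the finitely repeated prisoner's dilemma are examples.

For a history $y$, let $\delta_r$ be the sum of the losses, computed at $s$, of the actions taken at its stage $r$.

**Proposition 6** *In a dominance solvable multi-stage game with positive payoffs, play converges to $s$ with probability one. Almost surely, a history $y$ with all $\delta_r<1$ is reached*

$$n^{\prod_r(1-\delta_r)+o(1)}$$

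*times in the first $n$ rounds. If instead $\delta_1,\dots,\delta_{r-1}<1<\delta_r$ for some $r$, then $y$ is almost surely reached only finitely often. If some player has a choice at such a history, the limiting strategies are not subgame perfect.*

**Proof:** We show by backward induction that, if $y$ is reached infinitely often, then behaviour at $y$ converges to $s$ and the expected continuation payoffs at $y$ converge to those under $s$. This is trivial for terminal histories.

Let $h$ be the set of player $i$ at $y$, and let $\mathbf a$ be a profile of actions there. If $y\mathbf a$ is reached infinitely often, its continuation payoffs converge by the induction hypothesis. If not, then $\sum_k\pi_k(y\mathbf a)<\infty$. Replacing its continuation payoffs by those under $s$ then alters $\gamma_k(h)V_k(a_i)$ by at most $M_1\pi_k(y\mathbf a)/q_0(a_i)$, which is summable.

So if $\hat u^i$ is the payoff in the one-shot game at $y$, (3) becomes

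$$\log q_n(a)=\sum_{k<n}\gamma_k(h)\,\hat u^i(a,x_k^{-i})+o(\tau_n), \tag{15}$$

where $\tau_n=\sum_{k<n}\gamma_k(h)\to\infty$.

Suppose that the actions deleted so far have vanishing probability, and that $a$ is strictly dominated by a mixture $\rho$ against the remaining ones. By (15),

$$\log x_n(a)\le\log q_n(a)-\sum_{a'}\rho(a')\log q_n(a')\to-\infty.$$

Iterating shows that behaviour at $y$ converges to $s$. The successor selected by $s$ is then reached infinitely often, so the continuation payoffs at $y$ converge as well. This completes the induction.

Equation (15) now gives $x_n(a)=N_n(y)^{-\lambda(a)+o(1)}$, as in Lemma 2(a). Suppose that $\pi_n(y)=n^{\alpha-1+o(1)}$ with $\alpha>0$, and that the losses in $\mathbf a$ sum to $\delta$. Then $\pi_n(y\mathbf a)=n^{\alpha(1-\delta)-1+o(1)}$. The statements about visits follow by forward induction and Lemma 1(b). Finally, behaviour at a history reached finitely often remains completely mixed, whereas $s$ is pure. ∎

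For an illustration, take the game with which Hopkins and Posch introduce boundary points. Each of two players receives 2 from $U$ and 1 from $D$. Replace the 1 by $d\in(0,2)$. After $(D,D)$, let a third player choose between payoffs of 2 and 1 for herself, with no effect on the others.

The two losses sum to $2-d$. If $d>1$, the third player moves $n^{d-1+o(1)}$ times and learns the better action. If $d<1$, she moves finitely often and never learns it. The original game lies exactly on the dividing line. Thus the subgame perfection of the limit, proved by Laslier and Walliser under perfect information, can be destroyed by a single simultaneous move.

Several questions remain. We have not determined which mixed least-loss equilibria are attainable. That would require a stability analysis of strategies and beliefs together. Nor do we know whether the null set of payoffs can be removed from part A of Theorem 1. Finally, Proposition 1 offers an experimental test: under this model, raising a participation fee that the subjects treat as reinforcement can change which threats survive.
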